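# The Price of Node-by-Node Selection for the Smallest Eigenvalue of Grounded Laplacian Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Greedy and centrality-based methods for maximizing the smallest eigenvalue of a grounded Laplacian matrix answer every budget $k$ with the first $k$ nodes of one ordering. We determine, up to constant factors, the worst-case loss of the best such ordering on connected undirected graphs when it must serve all budgets $k\le K$. The loss lies between $K$ and $64K$. If the ordering may use $s<K/2$ spare nodes, the loss is $\Theta(K/(s+1))$. If it is random and is judged by the expected eigenvalue at each budget, the loss is $\Theta(\sqrt K)$. The lower bounds hold on unweighted trees, whatever the running time. The upper bounds are existence results. They allow edge weights, do not depend on the network size, and assume that $K$ is known. Without a known $K$, no function of $k$ bounds the loss of a deterministic ordering without spare nodes.**

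***Index Terms*—Grounded Laplacian, node selection, lower bound, incremental optimization, effective resistance, pinning control.**

## I. Introduction

Grounding a set $S$ of nodes deletes their rows and columns from the Laplacian matrix of a network. The smallest eigenvalue $\lambda(S)$ of the remaining matrix governs the convergence of leader-follower consensus, the strength of a pinning scheme, and the robustness to disturbances [3], [4], [5].

Wang, Zhou, Zhang and Chen [1] showed that maximizing $\lambda(S)$ over sets of $k$ nodes is NP-hard, and proposed two greedy algorithms, EXACT and APPROX. These algorithms, and the four centrality baselines in [1], all produce one ordering of the nodes and ground its first $k$ entries. This is also what an operator must do when controllers are installed over time and cannot be moved.

Section IV-E of [1] observes on a path of seven nodes that optimal sets for consecutive budgets are not nested. It concludes that node-by-node selection must leave some gap to the optimum, but does not estimate the gap. Its size decides how far these methods can be improved by a better score, by looking ahead, or by more computation.

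We determine this gap. The *loss* of an ordering is the largest factor by which it falls short of the optimum at a budget $k\le K$. The table bounds the loss of the best ordering on the worst connected undirected graph.

| Ordering | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $K$ | $64K$ |
| Deterministic, with $s<K/2$ spare nodes | $\lfloor K/(2s+1)\rfloor$ | $O(K/(s+1))$ |
| Random, judged in expectation | $\lfloor\sqrt K\rfloor/5$ | $O(\sqrt K)$ |

So no improvement of EXACT or APPROX that keeps its answers nested has a constant approximation ratio in the worst case. A constant ratio requires a number of spare nodes linear in $K$. The lower bounds do not restrict algorithms that compute unrelated sets for different budgets.

The lower bounds come from one family of trees. Most of the work lies in showing that no graph is substantially worse, although the network may be arbitrarily large and the optimum may jump by an arbitrary factor from one budget to the next. We build a nested chain of sets and prove that its losses, *summed over all scales of the eigenvalue*, are $O(K)$.

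## II. Related Works

Bounds on $\lambda(S)$ in terms of graph structure appear in [3], [4]. Clark et al. [6] select nodes through a submodular surrogate. The closest work is [1], together with its later version [2]. Yalamanchili and Bhaskara [7] relate grounding to column subset selection, for resistance objectives and a single budget. We know of no earlier quantitative bound on the loss of the best ordering for $\lambda$.

Orderings that compete with the optimum at every cardinality are the subject of incremental maximization. A constant loss is achievable for monotone submodular objectives [8] and for broader classes, including monotone subadditive ones [9], [10]. Our lower bounds show that $\lambda$ lies outside all such classes.

Mettu and Plaxton [11] obtained a constant loss for metric $k$-median. Our chain uses the construction developed for that problem by Chrobak et al. [12] and Lin et al. [13], which fixes geometrically spaced targets and projects each solution onto the next larger one. The new ingredient is its analysis against the eigenvalue. We also use a form of restricted invertibility, proved by the barrier method of Spielman and Srivastava [14]. See [15] for its formulation in terms of principal submatrices.

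## III. Preliminary

### A. Notations and graph

Let $\mathcal G=(V,E)$ be a connected undirected graph with $n$ nodes, positive edge weights $w_{xy}$, and Laplacian matrix $\boldsymbol L$. An unweighted graph has all weights equal to 1. For $f:V\to\mathbb R$, write
$$\|f\|^2=\sum_{x\in V}f(x)^2,\qquad \mathcal E(f)=f^\top\boldsymbol Lf=\sum_{xy\in E}w_{xy}(f(x)-f(y))^2 .$$
We call $\mathcal E(f)$ the energy of $f$. For any distance $d$ on $V$, we put $d(x,S)=\min_{y\in S}d(x,y)$.

### B. Grounded Laplacian matrix

For a nonempty proper subset $S$ of $V$, let $\boldsymbol L(S)$ be $\boldsymbol L$ with the rows and columns of $S$ deleted. Its smallest eigenvalue is
$$\lambda(S)=\min\{\mathcal E(f)/\|f\|^2:\ f\ne0,\ f|_S=0\}.\tag{1}$$
We put $\lambda(V)=\infty$. The function $\lambda$ is monotone. Let $\lambda_k^*=\max_{|S|=k}\lambda(S)$.

### C. Harmonic functions and effective resistance

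For nonempty $U\subseteq V$, a function $f$ is *$U$-harmonic* if $\boldsymbol Lf$ vanishes outside $U$. Let $H_Uf$ be the unique $U$-harmonic function that equals $f$ on $U$. The effective resistance is $R(x,y)=\max (f(x)-f(y))^2/\mathcal E(f)$, over nonconstant $f$. By our convention, $R(x,S)$ is the resistance to the nearest node of $S$. We use the following standard facts [16]–[19].

- **(F1)** Every value of $H_Uf$ is a convex combination of the values of $f$ on $U$. Also, $\mathcal E(f)=\mathcal E(H_Uf)+\mathcal E(f-H_Uf)$.
- **(F2)** $R$ is a metric. For $v\ne a$, the $\{v,a\}$-harmonic function $u$ with $u(v)=1$ and $u(a)=0$ has energy $1/R(v,a)$, and
$$u(x)=\frac12+\frac{R(x,a)-R(x,v)}{2R(v,a)}.$$
- **(F3)** The Schur complement $\boldsymbol L^B$ of $\boldsymbol L$ onto $B\subseteq V$ is the Laplacian of a connected graph on $B$, with weights $w^B_{xy}\ge0$ and quadratic form $\mathcal E(H_Bf)$. It has the same effective resistances on $B$. Foster's theorem gives
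$$\sum_{\{x,y\}\subseteq B}w^B_{xy}R(x,y)=|B|-1.$$

Modulo constants, the $U$-harmonic functions form a space of dimension $|U|-1$. Choose a basis $\varphi_1,\dots,\varphi_{|U|-1}$ that is orthonormal for $\mathcal E$, and define the pseudometric
$$\delta_U(x,y)=\Big(\sum_j(\varphi_j(x)-\varphi_j(y))^2\Big)^{1/2}.$$

*Lemma 3.1:* Let $U,S\subseteq V$ be nonempty.

(a) Every $U$-harmonic $\varphi$ satisfies $|\varphi(x)-\varphi(y)|\le\delta_U(x,y)\sqrt{\mathcal E(\varphi)}$.

(b) $\delta_U(x,y)^2\le R(x,y)$.

(c) The function $\delta_U(\cdot,S)$ has energy at most $|U|-1$.

**Proof.** By Cauchy–Schwarz, $\delta_U(x,y)$ is the maximum of $|\varphi(x)-\varphi(y)|$ over $U$-harmonic $\varphi$ of energy at most 1. This gives (a) and (b). Since $|\delta_U(x,S)-\delta_U(y,S)|\le\delta_U(x,y)$, the energy in (c) is at most $\sum_j\mathcal E(\varphi_j)=|U|-1$. □

## IV. Problem Formulation

### A. Problem statement

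Given an ordering of $V$, let $S_k$ be the set of its first $k$ nodes, with $S_k=V$ for $k\ge n$.

*Problem 1 (Node-by-Node Selection):* Given $\mathcal G$, a horizon $1\le K<n$, and a number $s\ge0$ of spare nodes, find an ordering that minimizes the loss
$$\max_{1\le k\le K}\frac{\lambda_k^*}{\lambda(S_{k+s})}.$$

*Problem 2 (Randomized Selection):* Given $\mathcal G$ and $1\le K<n$, find a distribution over orderings that minimizes the loss
$$\max_{1\le k\le K}\frac{\lambda_k^*}{\mathbb E\,\lambda(S_k)}.$$

Let $\rho(K,s)$ and $\rho_{\rm rand}(K)$ be the suprema of the two optimal losses over all graphs with $n>K$. All our bounds hold whether or not weights are allowed in these suprema.

### B. A family of trees

Fix integers $p\ge1$, $b\ge2$, $D\ge b$, and $N_1,\dots,N_p\ge4pD^2$. We build an unweighted tree from a root and $p$ *arms*. Arm $j$ has two parts.

- Its *stem* is a path of $D$ nodes. The first node is adjacent to the root, and the last is called the *hub*.
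- Its $b$ *branches* are stars with $N_j$ nodes each. The center of each branch is adjacent to the hub.

A hub is the best way to serve an arm with one node. It becomes a wasted node once the budget allows one node in every branch.

*Lemma 4.1:* In this tree the following hold.

(a) For $J\subseteq\{1,\dots,p\}$, let $S_J$ consist of the hubs of the arms in $J$ and the branch centers of all other arms. Then $1/\lambda(S_J)\le\max_{j\in J}(N_j+1)$ if $J\neq\emptyset$, and $1/\lambda(S_\emptyset)\le4pD^2$.

(b) If $S$ misses a branch of arm $j$, then $\lambda(S)\le1/N_j$.

(c) If $S$ misses arm $j$, then $\lambda(S)\le1/(bDN_j)$.

(d) If all nodes of $S$ in arm $j$ lie in one branch, or there are none, then $\lambda(S)\le(1/b+1/D)/N_j$.

**Proof.** (a) The matrix $\boldsymbol L(S_J)$ is block diagonal, with three kinds of blocks. A leaf of a grounded center has eigenvalue 1.

Next, let $f$ be supported on a branch of an arm $j\in J$, with center $c$. The triangle inequality and Cauchy–Schwarz give
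$$\|f\|\le\sqrt{N_j}\,|f(c)|+\Big(\sum_{\text{leaves }x}(f(x)-f(c))^2\Big)^{1/2}\le\sqrt{(N_j+1)\mathcal E(f)}.$$

The remaining nodes are the root and the ungrounded stem nodes. There are at most $2pD$ of them, each within $2D$ edges of $S_J$. A function supported on them satisfies $f(x)^2\le2D\,\mathcal E(f)$, and hence $\|f\|^2\le4pD^2\mathcal E(f)$.

(b) Use the indicator of the branch in (1).

For (c) and (d), use functions that vanish outside arm $j$ and are linear along the path from the root to the hub. In (c), take the value 1 on the hub and the branches. The energy is $1/D$ and the squared norm is at least $bN_j$.

In (d), take 0 on the exceptional branch, 1 on the other branches, and $(b-1)/b$ at the hub. The energy is at most $(b-1)/b+1/D$ and the squared norm is at least $(b-1)N_j$. □

### C. Lower bounds

*Theorem 4.2:* If $0\le s<K/2$, then $\rho(K,s)\ge\lfloor K/(2s+1)\rfloor$. The bound is approached by arbitrarily large unweighted trees.

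**Proof.** Put $p=2s+1$ and $b=\lfloor K/p\rfloor$. If $b=1$, take a large star. It has $\lambda_1^*=1$, and every set that misses a leaf has eigenvalue at most 1.

Let $b\ge2$, and take the tree above with all $N_j=N$. Lemma 4.1(a) gives $\lambda_p^*\ge1/(N+1)$ and $\lambda_{pb}^*\ge1/(4pD^2)$. Fix an ordering. If $\lambda(S_{p+s})\le(1/b+1/D)/N$, then
$$\frac{\lambda_p^*}{\lambda(S_{p+s})}\ge\frac{N}{(N+1)(1/b+1/D)}.\tag{2}$$

Otherwise, by Lemma 4.1(d), every arm contains either a stem node of $S_{p+s}$ or at least two nodes of $S_{p+s}$. If $z$ arms contain a stem node, then $z+2(p-z)\le p+s$, so $z\ge s+1$. These stem nodes also belong to $S_{pb+s}$. That set therefore has at most $pb-1$ nodes in the $pb$ branches, and it misses one of them. By Lemma 4.1(b),
$$\frac{\lambda_{pb}^*}{\lambda(S_{pb+s})}\ge\frac N{4pD^2}.\tag{3}$$

Take $N=4pD^3$ and let $D\to\infty$. The bound (2) tends to $b$, and (3) tends to infinity. □

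EXACT, APPROX and centrality rankings do not use a horizon at all. For such methods the situation is worse.

*Corollary 4.3:* There is no function $g$ such that every unweighted tree has an ordering with $\lambda_k^*\le g(k)\lambda(S_k)$ for all $k<n$.

**Proof.** Take $p=1$, $s=0$, and $b=D>\max\{1,4g(1)\}$. By (2) and (3), every ordering loses at least $b/4>g(1)$ at budget 1, or at least $N/(4b^2)$ at budget $b$. The second quantity exceeds $g(b)$ for large $N$. □

Randomization can hedge between the two conflicting budgets used above. Arms of very different sizes create about $\sqrt K$ budgets that conflict pairwise.

*Theorem 4.4:* For all $K\ge1$, we have $\rho_{\rm rand}(K)\ge\lfloor\sqrt K\rfloor/5$, already on unweighted trees.

**Proof.** The loss is always at least 1, so assume $K\ge4$. Put
$$p=b=\lfloor\sqrt K\rfloor,\qquad D=b^p,\qquad N_j=4pD^2\,b^{p-j}.$$
For $1\le j\le p$, let $m_j=(j-1)b+(p-j+1)$. These budgets increase with $j$ and are at most $K$. Lemma 4.1(a) with $J=\{j,\dots,p\}$ gives $\lambda^*_{m_j}\ge1/(2N_j)$.

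Call $j$ *good* for an ordering if $\lambda(S_{m_j})>2/(bN_j)$. Suppose that $j$ is good. Since $DN_i\ge N_j$ for every $i$, Lemma 4.1(c) shows that $S_{m_j}$ meets every arm. Since $N_i\ge bN_j$ for $i<j$, Lemma 4.1(b) shows that it meets every branch of the arms $1,\dots,j-1$.

These requirements account for all $m_j$ nodes. So $S_{m_j}$ has no stem node in the arms before $j$, and exactly one node in arm $j$. By Lemma 4.1(d), that node lies in the stem.

If $j<j'$ were both good, this stem node would belong to $S_{m_{j'}}$, which has no stem node in arm $j$. Thus each ordering has at most one good index. Under any distribution, some $j$ is good with probability at most $1/p$. For that $j$,
$$\mathbb E\,\lambda(S_{m_j})\le\frac{\lambda^*_{m_j}}p+\frac2{bN_j}\le\frac5b\,\lambda^*_{m_j}.\qquad\square$$

### D. A simple ordering

We now turn to upper bounds. Fix an optimal set $B$ of $K$ nodes, put $\Lambda=\lambda(B)=\lambda_K^*$, and let $\beta>1$. Define the *scales* $t_i=\Lambda\beta^{-i}$ for $0\le i\le\ell$, where $\ell$ is the least positive integer with $t_\ell\le\lambda_1^*$.

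For $1\le i\le\ell$, let $O_i$ be a smallest nonempty set with $\lambda(O_i)\ge t_i$. Then $|O_\ell|=1$. For $k\le K$, let $i(k)$ be the least $i\ge1$ with $|O_i|\le k$. By minimality, and because $\lambda_k^*\le t_0$,
$$\lambda_k^*\le\beta\,t_{i(k)}.\tag{4}$$

> **Algorithm 1:** CHAIN$(\beta,d)$
>
> **Input:** the sets $B,O_1,\dots,O_\ell$ for the ratio $\beta$; a pseudometric $d$ on $V$
>
> **Output:** an ordering of $V$
>
> 1. Set $A_0=B$.
> 2. For $i=1,\dots,\ell$, assign to each $o\in O_i$ a $d$-nearest node of $A_{i-1}$. Let $A_i$ be the set of assigned nodes.
> 3. List $A_\ell$, then $A_{\ell-1}\setminus A_\ell$, and so on up to $A_0\setminus A_1$, and then the remaining nodes.

Since $|A_i|\le|O_i|$, this ordering satisfies $S_k\supseteq A_{i(k)}$.

*Theorem 4.5:* For all $K\ge1$, we have $K\le\rho(K,0)\le64K$.

**Proof.** The lower bound is Theorem 4.2. For the upper bound, run CHAIN$(4,\delta_B)$ and put $\sigma(S)=\|\delta_B(\cdot,S)\|$. The function $\delta_B(\cdot,S)$ vanishes on $S$, so (1) and Lemma 3.1(c) give
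$$\sigma(S)^2\le(K-1)/\lambda(S).\tag{5}$$

For $x\in V$, let $o$ be a nearest node of $O_i$, and let $a\in A_i$ be the node assigned to $o$. Then
$$\delta_B(x,a)\le\delta_B(x,o)+\delta_B(o,A_{i-1})\le2\delta_B(x,O_i)+\delta_B(x,A_{i-1}).$$
Hence $\sigma(A_i)\le2\sigma(O_i)+\sigma(A_{i-1})$. Applying (5) to $B,O_1,\dots,O_i$ yields
$$\sigma(A_i)\le2\sqrt{K-1}\sum_{j=0}^it_j^{-1/2}\le4\sqrt{(K-1)/t_i}.$$

Let $f$ vanish on $A_i$, and put $h=H_Bf$. Then $h$ vanishes on $A_i$, and $f-h$ vanishes on $B$. By Lemma 3.1(a), (F1) and Cauchy–Schwarz,
$$\|f\|\le\sigma(A_i)\sqrt{\mathcal E(h)}+\sqrt{\mathcal E(f-h)/\Lambda}\le\sqrt{\big(\sigma(A_i)^2+1/\Lambda\big)\mathcal E(f)}.$$
Thus $\lambda(A_i)\ge t_i/(16K)$, and (4) finishes the proof. □

*Remark 4.6:* If all budgets $k<n$ must be served, the worst loss over $n$-node graphs is $\Theta(n)$. Theorem 4.5 gives the upper bound. On the star, any ordering loses a factor of at least $n-1$: at budget $n-1$ if it starts with the center, and at budget 1 if it starts with a leaf.

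## V. Orderings with Spare Nodes or Randomness

The last proof allows a loss of order $K$ at every scale. Spare nodes and randomness can each repair only a few scales, so we need a bound on the total over all scales. We keep $B$ and $\Lambda$ as above, and we do not optimize constants.

### A. Moving the mass onto $B$

For $\mu:B\to(0,\infty)$, write $\|f\|_\mu^2=\sum_{x\in B}\mu(x)f(x)^2$.

*Lemma 5.1:* There is $\mu:B\to(0,\infty)$ such that every $f:V\to\mathbb R$ satisfies
$$\|f\|_\mu^2\le\|f\|^2+\mathcal E(f)/\Lambda,\tag{6}$$
$$\|f\|^2\le9\|f\|_\mu^2+3\mathcal E(f)/\Lambda.\tag{7}$$

**Proof.** Let $\boldsymbol M=\boldsymbol L+\Lambda\boldsymbol I$, with quadratic form $Q(f)=\mathcal E(f)+\Lambda\|f\|^2$. Let $\boldsymbol C$ be the matrix of edge weights from $V\setminus B$ to $B$. Define the $V\times B$ matrix $\boldsymbol P$ to be the identity on the rows $B$, and $(\boldsymbol L(B)+\Lambda\boldsymbol I)^{-1}\boldsymbol C$ on the other rows.

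The inverse here is entrywise nonnegative, and $(\boldsymbol L(B)+\Lambda\boldsymbol I)\mathbf1\ge\boldsymbol C\mathbf1$. So $\boldsymbol P$ is nonnegative with row sums at most 1. Moreover, $\boldsymbol{MP}$ vanishes outside the rows $B$.

Put $\mu=\boldsymbol P^\top\mathbf1$, $h=\boldsymbol Pf|_B$, and $g=f-h$. Then $g$ vanishes on $B$, and $Q(f)=Q(h)+Q(g)$. Cauchy–Schwarz in each row of $\boldsymbol P$ gives $\|h\|^2\le\|f\|_\mu^2$.

The Schur complement $\boldsymbol Z=\boldsymbol P^\top\boldsymbol{MP}$ has nonpositive off-diagonal entries. Because $\boldsymbol P\mathbf1$ and $\mathbf1$ agree on $B$, we have $\boldsymbol Z\mathbf1=\boldsymbol P^\top\boldsymbol M\mathbf1=\Lambda\mu$. So $\boldsymbol Z-\Lambda\operatorname{diag}(\mu)$ is a Laplacian matrix, and $\Lambda\|f\|_\mu^2\le Q(h)\le Q(f)$. This is (6).

Next, $Q(g)\ge2\Lambda\|g\|^2$ and $Q(h)\ge\Lambda\|h\|^2$. Hence $2\|g\|^2+\|h\|^2\le\|f\|^2+\mathcal E(f)/\Lambda$, and
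$$\|f\|^2\le\tfrac32\|g\|^2+3\|h\|^2\le\tfrac34\big(\|f\|^2+\mathcal E(f)/\Lambda\big)+\tfrac94\|h\|^2.$$
Rearranging gives (7). □

### B. Summing the losses over all scales

Run CHAIN$(258,R)$, now with the effective resistance as the metric, and define
$$c_i=\sum_{x\in B}\mu(x)R(x,A_i).$$
Note that $c_0=0$. The following lemma is the core of the argument.

*Lemma 5.2:* $\sum_{i=1}^\ell t_ic_i<6800K$.

**Proof.** For $1\le i\le\ell$ and $r\in\{2^j:j\in\mathbb Z\}$, let
$$U_{i,r}=\{v\in A_{i-1}:\ r\le R(v,A_i)<2r\}.$$
These sets partition $B\setminus A_\ell$. All sums below run over the nonempty ones. Let
$$X_{i,r}=\{x\in B:\ R(x,U_{i,r})\le r/64\},$$
and let $\theta_{i,r}$ be the $B$-harmonic function with
$$\theta_{i,r}(y)=\min\Big\{1,\ \frac18+\frac{2R(y,U_{i,r})}r\Big\}\qquad(y\in B).$$

*Step 1: the mass near discarded nodes is small.* Fix $i$ and $r$, and drop the subscripts from $U$, $X$ and $\theta$. Define
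$$F=\max\Big\{0,\ \frac12-\theta-\frac{\delta_U(\cdot,U)}{\sqrt r}\Big\}.$$
We claim that $F$ vanishes on $O_i$.

Let $o\in O_i$, let $a\in A_i$ be the node assigned to $o$, and let $v\in U$ attain $\delta_U(o,U)$. Then $R(v,a)\ge r$. Also $R(o,a)\le R(o,v)$, because $v\in A_{i-1}$. So the function $u$ of (F2) satisfies $u(o)\le1/2$ and $\mathcal E(u)\le1/r$.

Put $\bar u=H_Uu$. By (F1), both $\bar u$ and $\bar u-u$ have energy at most $1/r$. Since $\bar u(v)=1$, Lemma 3.1(a) gives
$$\bar u(o)-u(o)\ge\frac12-\frac{\delta_U(o,U)}{\sqrt r}.\tag{8}$$

The function $\bar u-u$ vanishes on $U$, and it is at most 1 because $u$ and $\bar u$ take values in $[0,1]$. For $y\in B$, it follows that
$$\bar u(y)-u(y)\le\min\{1,\sqrt{R(y,U)/r}\}\le\theta(y),$$
where we used $\sqrt z\le1/8+2z$. Both $\bar u-u$ and $\theta$ are $B$-harmonic, since $U\cup\{a\}\subseteq B$. By (F1), $\bar u-u\le\theta$ on all of $V$. Together with (8), this gives $F(o)=0$ and proves the claim.

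On $X$, Lemma 3.1(b) gives $F\ge\frac12-\frac18-\frac1{32}-\frac18>\frac15$. Taking the positive part does not increase energy, so Lemma 3.1(c) gives $\mathcal E(F)\le2\mathcal E(\theta)+2|U|/r$. Since $F$ vanishes on $O_i$ and $t_i\le\Lambda$, inequality (6) gives $\|F\|_\mu^2\le2\mathcal E(F)/t_i$. Therefore
$$\sum_{x\in X_{i,r}}\mu(x)\le25\|F\|_\mu^2\le\frac{100}{t_i}\Big(\mathcal E(\theta_{i,r})+\frac{|U_{i,r}|}r\Big).\tag{9}$$

*Step 2: a recurrence.* Let $x\in B$, and let $v$ be a nearest node of $A_{i-1}$. If $v\in A_i$, then $R(x,A_i)=R(x,v)$. Otherwise $v\in U_{i,r}$ for some $r$, and $R(x,A_i)\le R(x,v)+2r$. In that case either $x\in X_{i,r}$, or $R(x,v)>r/64$ and $R(x,A_i)\le129R(x,v)$. Summing over $x$,
$$c_i\le129\,c_{i-1}+\sum_r2r\sum_{x\in X_{i,r}}\mu(x).$$
By (9) and $t_{i-1}=258\,t_i$, this becomes
$$t_ic_i\le\tfrac12t_{i-1}c_{i-1}+200\sum_r\big(r\,\mathcal E(\theta_{i,r})+|U_{i,r}|\big).\tag{10}$$

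*Step 3: the total energy.* Fix $r$. For $i<j$ we have $U_{j,r}\subseteq A_i$, so $U_{i,r}$ and $U_{j,r}$ are at distance at least $r$. For $x\in B$, the inequality $\theta_{i,r}(x)<1$ forces $R(x,U_{i,r})<r/2$. It therefore holds for at most one $i$.

Hence, for distinct $x,y\in B$, at most two indices $i$ have $\theta_{i,r}(x)\ne\theta_{i,r}(y)$. By the triangle inequality for $R$, each difference is at most $\min\{1,2R(x,y)/r\}$ in absolute value. Write $z=R(x,y)$ and sum over the powers of two:
$$\sum_{i,r}r\big(\theta_{i,r}(x)-\theta_{i,r}(y)\big)^2\le2\sum_{r\le2z}r+2\sum_{r>2z}\frac{4z^2}r\le16z.$$
Multiplying by $w^B_{xy}$ and applying (F3), we get
$$\sum_{i,r}r\,\mathcal E(\theta_{i,r})\le16(K-1).$$

Also $\sum_{i,r}|U_{i,r}|\le K-1$. Summing (10) over $i$ now gives $\frac12\sum_it_ic_i\le200\cdot17(K-1)$. □

### C. The effect of spare nodes

*Lemma 5.3:* For each $i$ and each integer $q\ge0$, there is $W\subseteq B$ with $|W|\le q$ and
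$$\frac1{\lambda(A_i\cup W)}\le\frac{18c_i}{q+2}+\frac3\Lambda.$$

**Proof.** If $q\ge|B\setminus A_i|$, take $W=B\setminus A_i$. Otherwise we use the barrier argument of [14].

Let $\boldsymbol Y$ be positive definite of order at least 2, with $\operatorname{Tr}\boldsymbol Y^{-1}\le\tau$, and put $\eta=1/(2\tau)$. Then $\boldsymbol Y\succeq2\eta\boldsymbol I$, so $\boldsymbol G=(\boldsymbol Y-\eta\boldsymbol I)^{-1}$ satisfies $\boldsymbol Y^{-1}\preceq\boldsymbol G\preceq2\boldsymbol Y^{-1}$. Deleting row and column $x$ from $\boldsymbol Y-\eta\boldsymbol I$ lowers the trace of its inverse by $(\boldsymbol G^2)_{xx}/\boldsymbol G_{xx}$. For some $x$, this decrease is at least
$$\frac{\operatorname{Tr}\boldsymbol G^2}{\operatorname{Tr}\boldsymbol G}\ge\eta\operatorname{Tr}\boldsymbol G^2\ge\eta\operatorname{Tr}(\boldsymbol G\boldsymbol Y^{-1})=\operatorname{Tr}\boldsymbol G-\operatorname{Tr}\boldsymbol Y^{-1}.$$
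So the new matrix is again positive definite, and its inverse has trace at most $\tau$. Repeating this step, we can delete $q$ indices of $\boldsymbol Y$ so that the remaining submatrix has smallest eigenvalue at least $q\eta+1/\tau=(q+2)/(2\tau)$.

Apply this to
$$\boldsymbol Y=\operatorname{diag}(\mu)^{-1/2}\,\boldsymbol L^B(A_i)\,\operatorname{diag}(\mu)^{-1/2},$$
where $\boldsymbol L^B(A_i)$ is $\boldsymbol L^B$ grounded at $A_i$, and $\mu$ is restricted to $B\setminus A_i$. The diagonal entry of $\boldsymbol L^B(A_i)^{-1}$ at $x$ is the maximum of $f(x)^2/\mathcal E(f)$ over nonzero $B$-harmonic $f$ that vanish on $A_i$. It is at most $R(x,A_i)$, so we may take $\tau=c_i$.

Let $W$ be the deleted set. Every $f$ that vanishes on $A_i\cup W$ satisfies
$$\|f\|_\mu^2\le\frac{2c_i}{q+2}\,\mathcal E(H_Bf)\le\frac{2c_i}{q+2}\,\mathcal E(f).$$
Now apply (7). □

### D. Matching upper bounds

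*Theorem 5.4:* For all $K\ge1$ and $0\le s<K/2$,
$$\Big\lfloor\frac K{2s+1}\Big\rfloor\le\rho(K,s)\le4\cdot10^7\,\frac K{s+1}.$$

**Proof.** The lower bound is Theorem 4.2. Put $\alpha=6800K/(s+1)$ and $q_i=\lfloor t_ic_i/\alpha\rfloor$ for $1\le i\le\ell$. By Lemma 5.2, $\sum_iq_i<s+1$, and hence $\sum_iq_i\le s$. Lemma 5.3 gives sets $W_i$ with $|W_i|\le q_i$ and
$$1/\lambda(A_i\cup W_i)\le(18\alpha+3)/t_i\le19\alpha/t_i.$$

List the nodes of $\bigcup_iW_i$ first. Then follow the CHAIN ordering, skipping nodes already listed. The set $S_{k+s}$ contains $A_{i(k)}\cup W_{i(k)}$. By (4), the loss is at most $258\cdot19\alpha<4\cdot10^7K/(s+1)$. □

*Theorem 5.5:* For all $K\ge1$,
$$\lfloor\sqrt K\rfloor/5\le\rho_{\rm rand}(K)\le4\cdot10^6\sqrt K.$$

**Proof.** The lower bound is Theorem 4.4. Call a scale $i$ *heavy* if $t_ic_i>\sqrt K$. By Lemma 5.2, fewer than $6800\sqrt K$ scales are heavy.

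With probability $1/2$, use the CHAIN ordering. Otherwise choose a heavy scale $i$ uniformly at random, and use an ordering that begins with $O_i$. If no scale is heavy, always use the CHAIN ordering.

Fix $k$ and put $i=i(k)$. If $i$ is not heavy, Lemma 5.3 with $q=0$ gives $\lambda(A_i)\ge t_i/(12\sqrt K)$, and $S_k\supseteq A_i$ with probability at least $1/2$. If $i$ is heavy, then $S_k\supseteq O_i$ with probability at least $1/(13600\sqrt K)$. In both cases
$$\mathbb E\,\lambda(S_k)\ge\frac{t_i}{13600\sqrt K},$$
and (4) finishes the proof. □

*Remark 5.6:* The trees in Theorem 4.4 have $\exp(O(\sqrt K\log K))$ nodes. For unweighted graphs, at least $\exp(\Omega(\sqrt K))$ nodes are necessary for a randomized loss of order $\sqrt K$. Indeed, such graphs have $n^{-2}\le\lambda_k^*\le n$, so $\beta=2$ gives $\ell=O(\log n)$ scales. Starting the ordering with a uniformly random $O_i$ then has loss $O(\log n)$. In contrast, the trees in Theorem 4.2 come within a constant factor of the deterministic bound with polynomially many nodes, by taking $D=b$.

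## VI. Conclusions

We have determined the order of the gap that [1] observed between node-by-node selection and the optimum. For budgets up to a known horizon $K$, the best ordering loses a factor $\Theta(K)$ in the worst case. With $s<K/2$ spare nodes the factor is $\Theta(K/(s+1))$, and with randomization it is $\Theta(\sqrt K)$ in expectation. In all three cases, unweighted trees are extremal up to constant factors among connected weighted graphs.

Our orderings are built from optimal sets, so we make no claim about the time needed to find them. We also leave the leading constants open, including whether $\rho(K,0)=(1+o(1))K$.

## References

[1] R. Wang, X. Zhou, Z. Zhang, and G. Chen, "Maximizing the smallest eigenvalue of grounded Laplacian matrix by node selection," manuscript.

[2] X. Zhou, R. Wang, W. Li, and Z. Zhang, "Maximizing the smallest eigenvalue of grounded Laplacian matrix," arXiv:2110.12576.

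[3] M. Pirani and S. Sundaram, "On the smallest eigenvalue of grounded Laplacian matrices," *IEEE Trans. Autom. Control*, vol. 61, no. 2, pp. 509–514, 2016.

[4] H. Liu, X. Xu, J. Lu, G. Chen, and Z. Zeng, "Optimizing pinning control of complex dynamical networks based on spectral properties of grounded Laplacian matrices," *IEEE Trans. Syst. Man Cybern. Syst.*, vol. 51, no. 2, pp. 786–796, 2021.

[5] M. Pirani, E. M. Shahrivar, B. Fidan, and S. Sundaram, "Robustness of leader-follower networked dynamical systems," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 4, pp. 1752–1763, 2018.

[6] A. Clark, Q. Hou, L. Bushnell, and R. Poovendran, "Maximizing the smallest eigenvalue of a symmetric matrix: A submodular optimization approach," *Automatica*, vol. 95, pp. 446–454, 2018.

[7] P. Yalamanchili and A. Bhaskara, "Graph augmentation for minimizing effective resistances using column subset selection," arXiv:2612.12105, 2026.

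[8] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, pp. 265–294, 1978.

[9] A. Bernstein, Y. Disser, M. Groß, and S. Himburg, "General bounds for incremental maximization," *Math. Program.*, vol. 191, pp. 953–979, 2022.

[10] Y. Disser and D. Weckbecker, "Incremental maximization for a broad class of objectives," in *Proc. ESA*, 2025, art. 92.

[11] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. Comput.*, vol. 32, no. 3, pp. 816–832, 2003.

[12] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, pp. 455–478, 2008.

[13] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson, "A general approach for incremental approximation and hierarchical clustering," *SIAM J. Comput.*, vol. 39, no. 8, pp. 3633–3669, 2010.

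[14] D. A. Spielman and N. Srivastava, "An elementary proof of the restricted invertibility theorem," *Israel J. Math.*, vol. 190, pp. 83–91, 2012.

[15] M. Ravichandran, "Principal submatrices, restricted invertibility, and a quantitative Gauss–Lucas theorem," *Int. Math. Res. Not.*, 2020.

[16] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016.

[17] D. J. Klein and M. Randić, "Resistance distance," *J. Math. Chem.*, vol. 12, pp. 81–95, 1993.

[18] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, vol. 60, no. 1, pp. 150–163, 2013.

[19] R. M. Foster, "The average impedance of an electrical network," in *Contributions to Applied Mechanics (Reissner Anniversary Volume)*, 1949, pp. 333–340.
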